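# Sharp Rates for Vector-Valued Spectral Algorithms Beyond the Hilbert–Schmidt Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meunier et al. (2024) showed that spectral algorithms with Hilbert space outputs attain the rates of scalar regression, even for unbounded targets, when smoothness and error are measured in Hilbert–Schmidt norms. We determine how far this extends to other Schatten norms, up to the operator norm in which conditional mean embeddings are classically studied. First, we prove that the scalar rates can fail for every learning method. A third regime with a new exponent appears, already for noiseless data and the Brownian motion kernel. Second, we find the exact exponent of spectral algorithms. It is minimax optimal for the Hilbert–Schmidt and operator norm errors, but can be strictly worse for the norms in between, whatever the qualification. Capping the singular values of principal component regression closes this gap up to logarithmic factors.

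## 1 Introduction

We study regression with outputs in a Hilbert space $\mathcal Y$. The goal is to estimate $F_*(x)=\mathbb E[Y\mid X=x]$ from $n$ independent copies of $(X,Y)$, where $X\sim\pi$. The estimate is often used through its inner products with test vectors $y$. For example, if $Y$ is the kernel feature of a variable $Z$, then $\langle F_*(x),y\rangle$ is the conditional expectation of $y(Z)$. This suggests two errors,
$$
\sum_j\|\langle \hat F-F_*,d_j\rangle\|_{L_2(\pi)}^2
\qquad\text{and}\qquad
\sup_{\|y\|\le1}\|\langle \hat F-F_*,y\rangle\|_{L_2(\pi)}^2,
$$
where $(d_j)$ is an orthonormal basis of $\mathcal Y$. The first is a squared Hilbert–Schmidt norm. The second is a squared operator norm, which governs the spectral approximation of conditional expectation operators (Mollenhauer and Koltai, 2020; Kostic et al., 2023).

The same choice arises for smoothness. The classical assumption for conditional mean embeddings only asks that each function $\langle F_*,y\rangle$ be smooth (Song et al., 2009). This is strictly weaker than a Hilbert–Schmidt source condition (Li et al., 2022).

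Meunier et al. (2024) use Hilbert–Schmidt norms for both purposes. With smoothness $\beta$, eigenvalue exponent $p$ and embedding exponent $\alpha$, they bound the squared $\gamma$-norm error of spectral algorithms by
$$
n^{-(\beta-\gamma)/\max\{\beta+p,\ \alpha\}},\tag{1}
$$
with a logarithmic factor when $\beta+p\le\alpha$. They do not assume that $F_*$ is bounded. Under the classical assumption, (1) still holds for each fixed test vector. We ask whether it holds uniformly over test vectors, and what replaces it when it does not.

**Overview of our contributions.** We measure smoothness in the Schatten $q$-norm and error in the Schatten $s$-norm, for any $q,s\in[2,\infty]$. We determine (i) the minimax exponent and (ii) the exponent of spectral algorithms, both in the worst case over kernels with given $p$ and $\alpha$.

**A third regime.** For the operator norm error, the denominator in (1) must be replaced by
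$$
\max\Big\{\beta+p,\ \ \alpha,\ \ \alpha+\frac{p\,\big(\alpha(1-2/q)-\beta\big)}{\alpha-p}\Big\}.
$$
The last term is never active for $q=2$. It arises because fine-scale parts of the target can point in many orthogonal output directions. Such parts are small in operator norm, but on the sample they act as noise of large variance.

**A limit of spectral algorithms other than saturation.** When $2<s<q$, the worst bias has high rank while the worst stochastic error has rank one. A filter cannot treat the two differently, and higher qualification does not help. We give a nonlinear correction that is optimal, up to logarithms, for all $s$ at once.

**Related Work.** Scalar rates are due to Blanchard and Mücke (2018), Fischer and Steinwart (2020) and Zhang et al. (2024), among others. Li et al. (2022, 2024) treat vector-valued ridge regression with $q=s=2$.

The closest result to ours is that of Talwai et al. (2022). They obtain (1), up to logarithms, for ridge regression with $q=s=\infty$ and bounded $F_*$. Our lower bound shows that boundedness cannot be removed there, although it can for $q=2$. Kostic et al. (2023) give sharp operator norm rates in a well-specified setting with bounded features. Shi and Yang (2024) give upper and lower bounds for well-specified problems with $q=\infty$ and $s=2$. To our knowledge, neither the third regime nor the gap for $2<s<q$ has appeared in the literature.

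Gaps between linear and nonlinear estimators are classical for $\ell_q$ balls (Donoho and Johnstone, 1994), and Schatten norm errors are standard in matrix estimation (Rohde and Tsybakov, 2011). Reduced-rank and multilevel estimators are studied by Brogat-Motte et al. (2022) and Jin et al. (2023).

Our lower bounds turn the fooling functions of optimal recovery (see Hinrichs et al., 2021) into statistical bounds by rotating the outputs. Liu (2026) makes a related use of many outputs for Lipschitz operators. Our dyadic treatment of the spectral tail follows Krieg and Ullrich (2021).

**Structure of this paper.** Section 2 fixes the setting. Section 3 gives the minimax lower bound and an example. Section 4 treats spectral algorithms and their correction. All proofs are in the appendices.

## 2 Background and Preliminaries

Let $\mathcal Y$ be a separable real Hilbert space and assume $\mathbb E\|Y\|^2<\infty$. For lower bounds we take $\dim\mathcal Y=\infty$, although only polynomially many coordinates are used. Let $k$ be a measurable kernel with $k(x,x)\le1$, separable RKHS $\mathcal H$ and feature map $\phi$.

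We write $a\otimes a'$ for the operator $\langle a',\cdot\rangle a$. The singular values of $T$ are $\sigma_1(T)\ge\sigma_2(T)\ge\dots$, and $\|T\|_w$ is their $\ell_w$ norm. The covariance operator is
$$
C_X=\mathbb E[\phi(X)\otimes\phi(X)]=\sum_i\mu_i\,\psi_i\otimes\psi_i,\qquad \mu_1\ge\mu_2\ge\dots>0,
$$
with $(\psi_i)$ orthonormal in $\mathcal H$. The functions $e_i=\mu_i^{-1/2}\psi_i$ are orthonormal in $L_2(\pi)$. Given the sample $(x_l,y_l)_{l\le n}$, set
$$
\hat C_X=\frac1n\sum_l\phi(x_l)\otimes\phi(x_l),\qquad \hat C_{YX}=\frac1n\sum_ly_l\otimes\phi(x_l).
$$
We abbreviate $C_{X,\lambda}=C_X+\lambda$ and $\hat C_{X,\lambda}=\hat C_X+\lambda$.

### 2.1 Vector-valued Spectral Algorithms

We use the filters of Meunier et al. (2024). Functions $g_\lambda:[0,1]\to[0,\infty)$, with residuals $r_\lambda(x)=1-xg_\lambda(x)$, form a *filter of qualification $\rho>0$* if there are constants $E,\omega$ with
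$$
\max\{x,\lambda\}\,g_\lambda(x)\le E,\qquad |r_\lambda(x)|\,x^t\le\omega\lambda^t\quad(0\le t\le\rho).
$$
The estimator is $\hat F_\lambda=\hat C_{YX}\,g_\lambda(\hat C_X)\phi(\cdot)$. Ridge regression has $\rho=1$. Gradient descent and principal component regression have every qualification.

Each $\hat F_\lambda$ is a *linear smoother*: it has the form $\sum_ly_lw_l(\cdot)$, with weights $w_l\in L_2(\pi)$ that depend on the sample only through $x_1,\dots,x_n$.

### 2.2 Schatten Interpolation Norms and Source Condition

For scalar $f$, let $\|f\|_\beta^2=\sum_i\mu_i^{-\beta}\langle f,e_i\rangle_{L_2(\pi)}^2$.

**Definition 1.** For $F\in L_2(\pi;\mathcal Y)$, put $F_i=\int Fe_i\,d\pi$. We define $\|F\|_{\beta,q}$ as the Schatten $q$-norm of the operator $\ell_2\to\mathcal Y$ whose $i$-th column is $\mu_i^{-\beta/2}F_i$.

For $q=2$ this is the interpolation norm of Li et al. (2022) and Meunier et al. (2024). At the other end,
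$$
\|F\|_{\beta,\infty}=\sup_{\|y\|\le1}\|\langle F,y\rangle\|_\beta .
$$
Our source condition is
$$
F_*=\sum_i(F_*)_i\,e_i,\qquad\|F_*\|_{\beta,q}\le B.\tag{SRC$_q$}
$$
The classical assumption for conditional mean embeddings corresponds to $\beta=1$, $q=\infty$.

### 2.3 Further Assumptions

Let $0<p<\alpha\le1$. We use the conditions
$$
\mu_i\le D_2\,i^{-1/p},\tag{EVD}
$$
$$
D_1\,i^{-1/p}\le\mu_i\le D_2\,i^{-1/p}\quad\text{for all }i\ge1,\tag{EVD+}
$$
$$
\|C_{X,\lambda}^{-1/2}\phi(x)\|^2\le A^2\lambda^{-\alpha}\quad\text{for all }\lambda>0\text{ and }\pi\text{-almost all }x,\tag{EMB}
$$
$$
\mathbb E\big[\|Y-F_*(X)\|^m\mid X\big]\le\tfrac12m!\,\sigma^2R^{m-2}\quad\text{for all }m\ge2.\tag{MOM}
$$
The embedding property of Meunier et al. (2024) says that $\sum_i\mu_i^\alpha e_i^2$ is essentially bounded. It implies (EMB) (Fischer and Steinwart, 2020, Lemma 13), and the kernel in our Theorem 1 has this stronger property. Our upper bounds use (MOM) only with $m=2$.

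Let $\mathcal P$ be the set of distributions with marginal $\pi$ that satisfy (SRC$_q$) and (MOM). We measure the error in $\|\cdot\|_{\gamma,s}$, with $0\le\gamma\le1$ and $q,s\in[2,\infty]$. Put
$$
u=\frac2s,\qquad v=\frac2q,\qquad b=\beta-p(1-v),\qquad\delta=p\,(u-v)_+ .
$$
Throughout we assume $b>0$ and $\beta>\gamma+\delta$. These conditions make the targets uniformly bounded in $L_2(\pi;\mathcal Y)$ and in the error norm.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $k$, $\pi$, the filter and the parameters above. They do not depend on $n$, on $P\in\mathcal P$ or on the confidence level.

## 3 A Third Regime for Minimax Rates

Define
$$
\theta=\alpha+\frac{p\,(\alpha(1-v)-\beta)}{\alpha-p},\qquad
\kappa=\max\{\beta+p,\alpha,\theta\},\qquad
\bar\kappa=\max\{\beta+pv,\alpha\}.
$$
Rearranging, and using $b>0$, gives
$$
\theta=\beta+\alpha-\frac{\alpha b}{\alpha-p},\qquad\theta<\alpha+p(1-v)<\frac{\alpha^2}{\alpha-p}.\tag{2}
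$$
The minimax exponent turns out to be
$$
\zeta_*=\min\Big\{\frac{\beta-\gamma}{\kappa},\ \frac{\beta-\gamma-\delta}{\bar\kappa}\Big\}.
$$
For $s\ge q$, and so for the operator norm error, it equals $(\beta-\gamma)/\kappa$.

**Theorem 1 (Lower learning rates).** *There is a pair $(k,\pi)$, depending only on $p$ and $\alpha$ and satisfying (EVD+) and (EMB), with the following property. For some $c>0$, every learning method and all sufficiently large $n$, there is $P\in\mathcal P$ under which*
$$
\|\hat F-F_*\|_{\gamma,s}^2\ge c\,n^{-\zeta_*}
$$
*with probability at least $1/4$. If $\kappa=\theta$ and $s\ge q$, then $P$ can be taken noiseless. If $\beta+pv\ge\alpha$, the bound holds for every pair $(k,\pi)$ satisfying (EVD+).*

The proof is in Appendix B. The term $\theta$ strictly exceeds both classical terms exactly when
$$
\beta<\min\Big\{\alpha(1-v),\ \ p(1-v)+\frac{(\alpha-p)^2}{\alpha}\Big\}.
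$$
For $q=\infty$ this is the interval $p<\beta<p+(\alpha-p)^2/\alpha$, which is never empty. On it, the rate (1) is attainable for each test vector, but no method attains it uniformly over test vectors.

The threshold is simplest when $\beta+p\le\alpha$. By Theorem 1 and Theorem 2 below, the exponent in (1) then remains valid with $s=q$ if and only if
$$
q\le\frac{2\alpha}{\alpha-\beta}.
$$
This is the exponent of the $L_q$-embedding that Meunier et al. (2024) use to dispense with boundedness of $F_*$. Here it appears as a sharp limit on the Schatten index.

The new regime also occurs for a standard kernel.

**Proposition 1 (Brownian motion kernel).** *Let $k(x,x')=\min\{x,x'\}$ on $[0,1]$ and $\pi(\{1/i\})=1/(i(i+1))$ for $i\ge1$. Then (EVD) and (EMB) hold with $p=1/4$ and $\alpha=1/2$. For $q=s=\infty$, $\gamma=0$ and $1/4<\beta<3/8$, the conclusion of Theorem 1 holds for this pair, with noiseless data and $\zeta_*=\beta/(1-\beta)$.*

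At $\beta=1/3$, for instance, each fixed test vector is learned at rate $n^{-4/7}$. The optimal uniform rate is $n^{-1/2}$, and ridge regression attains it by the next theorem.

## 4 Optimal and suboptimal rates for general spectral algorithms

**Learning rates:** The exponent of spectral algorithms is
$$
\zeta_{\rm sp}=\frac{\beta-\gamma-\delta}{\max\{\kappa-\delta,\ \alpha\}}.
$$

**Theorem 2 (Upper learning rates).** *Assume (EVD) and (EMB). Let the filter satisfy $\beta\le2\rho$ or $\beta-\delta<2\rho$. There is a constant $J$ such that, for every $\tau>1$, all sufficiently large $n$ and every $P\in\mathcal P$, the following holds with probability at least $1-1/\tau$.*

1. *If $\kappa-\delta>\alpha$ and $\lambda_n=n^{-1/(\kappa-\delta)}$, then $\|\hat F_{\lambda_n}-F_*\|_{\gamma,s}^2\le\tau Jn^{-\zeta_{\rm sp}}$.*
2. *If $\kappa-\delta\le\alpha$ and $\lambda_n=(\log^2n/n)^{1/\alpha}$, then $\|\hat F_{\lambda_n}-F_*\|_{\gamma,s}^2\le\tau Jn^{-\zeta_{\rm sp}}\log^3n$.*

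The proof is in Appendix C; we have not optimized the dependence on $\tau$. For $q=s=2$ we recover the exponent in (1). In the third regime with $s\ge q$, Theorems 1 and 2 match up to a constant factor. For $q=\infty$ and $s=2$, ridge regression has the optimal exponent for all $\beta<2+p$, beyond its usual saturation point $\beta=2$.

**Suboptimality:** No choice of filter or parameter improves on $\zeta_{\rm sp}$.

**Theorem 3 (Lower rates for spectral algorithms).** *For some $c>0$ and all sufficiently large $n$, each bound below holds with probability at least $1/48$ under some $P\in\mathcal P$.*

1. *For the pair $(k,\pi)$ of Theorem 1, any given filter and any sequence $\lambda_n>0$,*
$$\|\hat F_{\lambda_n}-F_*\|_{\gamma,s}^2\ge c\,n^{-\zeta_{\rm sp}}.$$
2. *For any pair satisfying (EVD+) and any linear smoother,*
$$\|\hat F-F_*\|_{\gamma,s}^2\ge c\,n^{-(\beta-\gamma-\delta)/(\beta+p-\delta)}.$$

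**Corollary 1.** *We have $\zeta_{\rm sp}<\zeta_*$ if $2<s<q$ and $\kappa-\delta>\alpha$. In all other cases $\zeta_{\rm sp}=\zeta_*$.*

Both results are proved in Appendix D. As an example, take the classical assumption $\beta=1$, $q=\infty$, any kernel with $\mu_i\asymp i^{-2}$, and $\gamma=0$, $s=4$. The minimax exponent is $2/3$, while no linear smoother has an exponent above $3/5$.

**Capped principal component regression:** Let $\bar\lambda=(\log^2n/n)^{1/\bar\kappa}$ and $\Lambda=\{2^j\bar\lambda:j\ge0\}\cap(0,1]$. For $\lambda\in\Lambda$, set
$$
\hat P_\lambda=\mathbf 1\{\lambda\le\hat C_X<2\lambda\},\qquad Z_\lambda=\hat C_{YX}\hat C_X^{-1/2}\hat P_\lambda .
$$
In a singular value decomposition of $Z_\lambda$, replace $\sigma_j(Z_\lambda)$ by
$$
\min\big\{\sigma_j(Z_\lambda),\ 2B(3\lambda)^{\beta/2}j^{-1/q}\big\},
$$
and call the result $\tilde Z_\lambda$. The estimator is
$$
\tilde F=\sum_{\lambda\in\Lambda}\tilde Z_\lambda\hat C_X^{-1/2}\hat P_\lambda\,\phi(\cdot).
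$$
Without the caps, this is principal component regression at level $\bar\lambda$. It can be computed from the input and output Gram matrices. It uses $B,\beta,q,p,\alpha$, but not $\pi$, $\gamma$ or $s$.

**Theorem 4 (Attaining the minimax exponent).** *Assume (EVD) and (EMB). There are constants $J,c$ such that, for every $\tau>1$, all sufficiently large $n$ and every $P\in\mathcal P$, with probability at least $1-1/\tau$,*
$$
\|\tilde F-F_*\|_{\gamma,s}^2\le\tau J\,n^{-\zeta_*}\log^cn .
$$

The proof is in Appendix E. Reduced-rank methods discard the small singular values of an estimate. Here the gain comes from limiting those that are too large to be explained by the source condition.

# Appendices

Appendix A lists the known results that we use. Appendix B proves Theorem 1 and Proposition 1. Appendices C, D and E prove Theorems 2, 3 and 4.

## A Additional Background

For (A1)–(A5), see Bhatia (1997).

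**(A1)** If $T$ has rank at most $m$ and $1\le w\le w'\le\infty$, then $\|T\|_{w'}\le\|T\|_w\le m^{1/w-1/w'}\|T\|_{w'}$.

**(A2)** (Löwner–Heinz.) If $S,T$ are positive and invertible with $\frac12S\preceq T\preceq2S$, then $\|S^tT^{-t}\|_\infty\le\sqrt2$ for $|t|\le1/2$.

**(A3)** If $S,T$ are compact and self-adjoint, and $f$ is $L$-Lipschitz on an interval containing their spectra, then $\|f(S)-f(T)\|_2\le L\|S-T\|_2$.

**(A4)** (Araki–Lieb–Thirring.) For positive semidefinite matrices and $t\ge1$, $\operatorname{tr}[(STS)^t]\le\operatorname{tr}[S^tT^tS^t]$.

**(A5)** (Mirsky, Ky Fan.) Let $\|T\|_{(r)}=\sum_{j\le r}\sigma_j(T)$, which is a norm. For $S,T$ of finite rank, the sum of any $r$ of the numbers $|\sigma_j(S)-\sigma_j(T)|$ is at most $\|S-T\|_{(r)}$. Moreover, $\sigma_{2j-1}(S+T)\le\sigma_j(S)+\sigma_j(T)$.

**(A6)** (Tropp, 2012, Theorem 1.1.) Let $X_1,\dots,X_n$ be independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $L$. For $t\ge n$,
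$$\mathbb P\Big(\big\|\textstyle\sum_lX_l\big\|_\infty\ge t\Big)\le d\,(en/t)^{t/L}.$$

**(A7)** (Fischer and Steinwart, 2020, Lemmas 11 and 17.) Put $h_\lambda=C_{X,\lambda}^{-1/2}\phi$, with $\lambda\le1$. Under (EVD), $\mathbb E\|h_\lambda(X)\|^2\lesssim\lambda^{-p}$. If (EMB) also holds and $t\ge1$, then with probability at least $1-2e^{-t}$,
$$
\|C_{X,\lambda}^{-1/2}(\hat C_X-C_X)C_{X,\lambda}^{-1/2}\|_\infty\lesssim\eta+\sqrt\eta,\qquad\eta=\frac{t\log(e/\lambda)}{n\lambda^\alpha}.
$$
Their proof uses the embedding property only through (EMB).

**(A8)** (Zhang et al., 2024, Theorem 2.) Assume (EVD+) and $\mathcal Y=\mathbb R$. For every method and all large $n$, there is $P\in\mathcal P$ under which $\|\hat f-f_*\|_\gamma^2\gtrsim n^{-(\beta-\gamma)/(\beta+p)}$ with probability at least $1/2$.

## B Minimax Lower Bounds

Vectors $d$ or $d'$ with distinct labels are orthonormal in $\mathcal Y$. We put $\bar\sigma=\min\{\sigma,R\}$, so that centered noise of norm $\bar\sigma$ satisfies (MOM).

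### B.1 A Reflection Argument

**Lemma 1.** *Let $P_0\in\mathcal P$ have target $F_0$ and outputs in a finite-dimensional subspace $\mathcal Y_0$. Let $\Pi$ be the orthogonal projection onto the span of $y_1,\dots,y_n$. For every method and every $t>0$, there is a rotation $P\in\mathcal P$ of $P_0$ with*
$$
P^n\big(\|\hat F-F_*\|_{\gamma,s}\ge t\big)\ge\tfrac12\,P_0^n\big(\|(I-\Pi)F_0\|_{\gamma,s}\ge t\big).
$$

*Proof.* For an orthogonal map $O$ of $\mathcal Y_0$, the law of $(X,OY)$ lies in $\mathcal P$ and has target $OF_0$. Fix a sample from $P_0$ and draw $O$ from Haar measure. The map $O'=O(2\Pi-I)$ is also Haar distributed, and $O'y_l=Oy_l$ for all $l$.

The method therefore returns the same function for $O$ and $O'$, whereas
$$\|OF_0-O'F_0\|_{\gamma,s}=2\|(I-\Pi)F_0\|_{\gamma,s}.$$
So its error is at least $\|(I-\Pi)F_0\|_{\gamma,s}$ with probability at least $1/2$ over $O$. Integrating over the sample and applying Fubini's theorem yields a fixed $O$ with the stated property. ∎

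### B.2 The Cluster Kernel

Let $\mathcal X$ be the disjoint union of sets $G_j$, $j\ge1$, where $G_j$ has $N_j=2^j$ points. Give each point of $G_j$ mass $c_02^{-j\alpha/p}$. Since $\alpha>p$, we can choose $c_0$ so that $\pi$ is a probability measure. Put
$$
m_j=\pi(G_j),\qquad\nu_j=\tfrac{c_0}2\,2^{-j/p},\qquad\ell_j=\tfrac{c_0}2\,2^{-j(\alpha-p)/(\alpha p)}.
$$
Then
$$
m_j\asymp\ell_j^\alpha,\qquad m_j/N_j\asymp\nu_j^\alpha,\qquad N_j\asymp\nu_j^{-p},\qquad\nu_j\asymp\ell_j^{\alpha/(\alpha-p)}.\tag{3}
$$
Let $k$ vanish between different clusters, and set
$$
k(x,x')=\frac{\ell_j-\nu_j}{m_j}+\frac{\nu_jN_j}{m_j}\mathbf 1\{x=x'\}\qquad(x,x'\in G_j).
$$
This kernel is positive definite and satisfies $k(x,x)\le1$.

On $G_j$, the integral operator has eigenvalue $\ell_j$ with eigenfunction $\bar e_j=m_j^{-1/2}\mathbf 1_{G_j}$. It has eigenvalue $\nu_j$ on the functions of mean zero. The number of eigenvalues above a small $t$ is thus of order $t^{-p}$, which gives (EVD+). For $x\in G_j$,
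$$
\sum_i\mu_i^\alpha e_i(x)^2\le\frac{\ell_j^\alpha+N_j\nu_j^\alpha}{m_j}\lesssim1,
$$
which gives the embedding property.

We use two targets supported on $G_j$. The first is shared by the cluster, and the second gives each point its own direction:
$$
F^{\rm sh}(x)=t_0d_0,\quad t_0^2=\frac{B^2\ell_j^\beta}{4m_j};\qquad
F^{\rm own}(x)=t_1d_x,\quad t_1^2=\frac{B^2\nu_j^\beta N_j^{1-v}}{4m_j}.
$$
Clearly $\|F^{\rm sh}\|_{\beta,q}=B/2$. The coefficient operator of $F^{\rm own}$ has $N_j$ singular values equal to $t_1(m_j/N_j)^{1/2}$, and all eigenvalues on $G_j$ are at least $\nu_j$. Hence $\|F^{\rm own}\|_{\beta,q}\le B/2$. By (2) and (3),
$$
t_1^2\asymp\nu_j^b\,\ell_j^{-\alpha}\asymp\ell_j^{\beta-\theta}.\tag{4}
$$

Let $S_j$ be the set of sampled points of $G_j$. Suppose $\ell_j\asymp n^{-1/\kappa_0}$ with $0<\kappa_0\le\theta$. By (2) and (3), $nm_j/N_j\asymp n\ell_j^{\alpha^2/(\alpha-p)}\to0$. Markov's inequality shows that, for large $n$, with probability at least $1/2$,
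$$
|S_j|\le2nm_j\le N_j/4.\tag{5}
$$

### B.3 Proof of Theorem 1

The exponent $\zeta_*$ is one of the four treated below. The first two bounds hold for every pair with (EVD+). They suffice when $\beta+pv\ge\alpha$, because (2) then gives $\kappa=\beta+p$.

**Exponent $(\beta-\gamma)/(\beta+p)$.** Use outputs along one direction $d_0$. We have $\|fd_0\|_{\beta,q}=\|f\|_\beta$ and $\|\hat F-fd_0\|_{\gamma,s}\ge\|\langle\hat F,d_0\rangle-f\|_\gamma$. So (A8) applies.

**Exponent $(\beta-\gamma-\delta)/(\beta+pv)$, for $\delta>0$.** Let $m=\lceil n^{p/(\beta+pv)}\rceil$ and
$$
F_0=(c_1/n)^{1/2}\sum_{m<i\le2m}e_id_i .
$$
For small $c_1$ we have $\|F_0\|_{\beta,q}^2\le(c_1/n)\,m^v\mu_{2m}^{-\beta}\le B^2$. Add independent noise, uniform on $\{\pm\bar\sigma d'_1,\dots,\pm\bar\sigma d'_{2n^2}\}$.

With probability at least $1/2$, the $n$ noise vectors are orthogonal and $\sum_l\sum_{m<i\le2m}e_i(x_l)^2\le4nm$. The Gram matrix of the outputs is then at least $\bar\sigma^2I$, so $\Pi\preceq\bar\sigma^{-2}\sum_ly_l\otimes y_l$. For small $c_1$ it follows that
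$$
\sum_{m<i\le2m}\|\Pi d_i\|^2\le4c_1m/\bar\sigma^2\le m/2 .
$$
By (A1),
$$
\|(I-\Pi)F_0\|_{\gamma,s}^2\ge m^{u-1}\mu_m^{-\gamma}\,\frac{c_1m}{2n}\asymp n^{-(\beta-\gamma-\delta)/(\beta+pv)}.
$$
Now apply Lemma 1.

**Exponent $(\beta-\gamma-\delta)/\alpha$.** In the cluster kernel, take the first $j$ with $m_j/N_j\le1/(8n)$, so that $\nu_j\asymp n^{-1/\alpha}$. Let $r=N_j/2$ if $\delta>0$, and $r=1$ otherwise. Choose $r$ disjoint pairs of points in $G_j$. Let $f_1,\dots,f_r$ be the differences of the two point indicators in each pair, normalized in $L_2(\pi)$. These are orthonormal eigenfunctions with eigenvalue $\nu_j$.

Use the noiseless target $F_0=B\nu_j^{\beta/2}r^{-1/q}\sum_{i\le r}f_id_i$. Each pair meets the sample with probability at most $1/4$. So with probability at least $1/2$, at least half of the pairs are missed. For a missed pair $\Pi d_i=0$, and therefore
$$
\|(I-\Pi)F_0\|_{\gamma,s}^2\gtrsim\nu_j^{\beta-\gamma}r^{u-v}\asymp\nu_j^{\beta-\gamma-\delta}.
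$$
Now apply Lemma 1.

**Exponent $(\beta-\gamma)/\theta$, for $\kappa=\theta$.** Choose $j$ with $\ell_j\asymp n^{-1/\theta}$ and use the noiseless target $F_0=F^{\rm sh}+F^{\rm own}$. On the event (5), consider
$$
y=d_0-\frac{t_0}{t_1}\sum_{x\in S_j}d_x .
$$
The function $\langle F_0,y\rangle$ equals $t_0$ on $G_j\setminus S_j$ and vanishes elsewhere. In particular $\Pi y=0$. Its coefficient on $\bar e_j$ is at least $\frac34t_0m_j^{1/2}$. By (4) and (5),
$$
\|y\|^2\le1+2nm_jt_0^2/t_1^2\lesssim1+n\ell_j^\theta\lesssim1 .
$$
Consequently
$$
\|(I-\Pi)F_0\|_{\gamma,s}^2\ge\frac{\|\langle F_0,y\rangle\|_\gamma^2}{\|y\|^2}\gtrsim\ell_j^{-\gamma}t_0^2m_j\asymp n^{-(\beta-\gamma)/\theta}.
$$
Lemma 1 completes the proof. ∎

### B.4 Proof of Proposition 1

Functions in $\mathcal H$ satisfy $f(0)=0$ and $\|f\|_{\mathcal H}^2=\int_0^1(f')^2$. The measure $\pi$ is the law of a uniform variable rounded up to the nearest point $1/i$.

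**Eigenvalues.** Suppose $f$ vanishes at $1/i$ and at $i/m^2$ for $1\le i\le m$. Each interval $I_i=((i-1)/m^2,i/m^2]$ with $i\le m$ has mass at most $2m^{-2}$, and $\sup_{I_i}f^2\le m^{-2}\int_{I_i}(f')^2$. Hence $\|f\|_{L_2(\pi)}^2\le2m^{-4}\|f\|_{\mathcal H}^2$. The min-max principle gives $\mu_{2m+1}\le2m^{-4}$.

**Embedding.** Let $x$ be an atom and $0<h\le x$. Then $\pi([x-h,x])\ge h$, and averaging over this interval gives
$$
f(x)^2\le2h^{-1}\|f\|_{L_2(\pi)}^2+2h\|f\|_{\mathcal H}^2 .
$$
For $h>x$ the same bound follows from $f(0)=0$. Taking $h=\sqrt\lambda$ gives (EMB) with $\alpha=1/2$. Thus $\theta=1-\beta$, and $\kappa=\theta$ for $\beta<3/8$.

**Lower bound.** Let $m=\lceil n^{1/(2-2\beta)}\rceil$. Let $V\subset L_2(\pi)$ be the finite-dimensional space of functions supported in $[1/(2m),1/m]$. Choose a $\|\cdot\|_\beta$-orthonormal basis $(\varphi_i)$ of $V$ and use the noiseless target $F_0=B\sum_i\varphi_id_i$. Then $\|F_0\|_{\beta,\infty}=B$. Every nonzero $f\in V$ that vanishes on the sample satisfies
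$$
\|(I-\Pi)F_0\|_{0,\infty}\ge B\,\|f\|_0/\|f\|_\beta ,
$$
since its coefficient vector is orthogonal to all outputs.

Let $f_1$ be the tent of height one on $[1/(2m),1/m]$. Let $f_2$ equal $f_1$ at sampled atoms and zero at the other atoms, interpolated linearly. Atoms in this interval have mass and spacing of order $m^{-2}$. With probability at least $1/2$, only $O(n/m)$ of them are sampled. In that case
$$
\|f_1\|_0^2\asymp m^{-1},\quad\|f_1\|_{\mathcal H}^2\lesssim m,\quad\|f_2\|_0^2\lesssim nm^{-3},\quad\|f_2\|_{\mathcal H}^2\lesssim nm .
$$
Hölder's inequality gives $\|f\|_\beta\le\|f\|_0^{1-\beta}\|f\|_{\mathcal H}^\beta$. Hence $\|f_1\|_\beta^2\lesssim m^{2\beta-1}$ and $\|f_2\|_\beta^2\lesssim nm^{4\beta-3}\le m^{2\beta-1}$. Also $\|f_2\|_0^2=o(1/m)$.

The function $f=f_1-f_2$ vanishes on the sample and has $\|f\|_0^2/\|f\|_\beta^2\gtrsim m^{-2\beta}\asymp n^{-\beta/(1-\beta)}$. Lemma 1 finishes the proof. ∎

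## C Learning rates for spectral algorithms

Fix a level $\bar\lambda\le1$ with $n\bar\lambda^\alpha\ge\log^2n$. We truncate $F_*$ at this level and split the remainder into dyadic blocks. The main step, Lemma 3, bounds the effect of each block on the estimator.

### C.1 Fourier Expansion and Approximation Error

Write $F_i=(F_*)_i$ and
$$
\bar F=\sum_{\mu_i\ge\bar\lambda}F_ie_i=\bar C\phi(\cdot),\qquad\bar C=\sum_{\mu_i\ge\bar\lambda}\mu_i^{-1/2}F_i\otimes\psi_i .
$$
For $\mu>0$, let $I_\mu=\{i:\mu/2\le\mu_i<\mu\}$, so that $|I_\mu|\lesssim\mu^{-p}$. Let $\mathbf e_\mu=(e_i)_{i\in I_\mu}$, and let $D_\mu$ be the operator with columns $(F_i)_{i\in I_\mu}$. By (SRC$_q$) and (A1),
$$
\|D_\mu\|_{2/z}^2\lesssim\mu^{\beta-p(z-v)}\qquad(v\le z\le1).\tag{6}
$$
The exponent equals $b$ for $z=1$, and $\beta-\delta$ for $z=z_0:=\max\{u,v\}$.

We call $\mu=2^{-j}\bar\lambda$, $j\ge0$, the *tail blocks*. The sum of $D_\mu\mathbf e_\mu$ over them converges to $F_*-\bar F$ in $L_2(\pi;\mathcal Y)$. Summing (6) gives
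$$
\|F_*-\bar F\|_{\gamma,s}^2\lesssim\bar\lambda^{\beta-\delta-\gamma}.\tag{7}
$$
A function $C\phi(\cdot)$ has coefficients $\mu_i^{1/2}C\psi_i$. Therefore, for every $\lambda>0$,
$$
\|C\phi(\cdot)\|_{\gamma,s}\le\|CC_X^{(1-\gamma)/2}\|_s\le\lambda^{-\gamma/2}\|CC_{X,\lambda}^{1/2}\|_s.\tag{8}
$$

### C.2 Estimation Error

Fix $\epsilon\in(0,1]$. For a tail block, put $\hat\Sigma_\mu=\frac1n\sum_l\mathbf e_\mu(x_l)\otimes\mathbf e_\mu(x_l)$ and
$$
Q_\mu=\begin{cases}1+\mu^{-\alpha}n^{-1}\log n,&\mu^{-\alpha}\le n^{1+\epsilon},\\ \mu^{-\alpha}n^{-1},&\mu^{-\alpha}>n^{1+\epsilon}.\end{cases}
$$
In both cases $Q_\mu\lesssim(\bar\lambda/\mu)^\alpha$.

**Lemma 2.** *There is an event $\Omega$ of probability $1-o(1)$, depending only on the inputs, on which*
$$
\tfrac12C_{X,\lambda}\preceq\hat C_{X,\lambda}\preceq\tfrac32C_{X,\lambda}\quad\text{for all }\lambda\ge\bar\lambda,\tag{9}
$$
*and $\|\hat\Sigma_\mu\|_\infty\lesssim Q_\mu$ for all tail blocks.*

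*Proof.* Apply (A7) at $\bar\lambda$ with $t=\sqrt{\log n}$. With probability $1-o(1)$ we get $\pm(\hat C_X-C_X)\preceq\frac12C_{X,\bar\lambda}$, which implies (9).

We may assume $A\ge1$. Bessel's inequality and (EMB) give $\|\mathbf e_\mu(x)\|^2\le3\|h_\mu(x)\|^2\le L:=3A^2\mu^{-\alpha}$. We apply (A6) in two ways.

If $\mu^{-\alpha}\le n^{1+\epsilon}$, take $t=e^2n+4L\log n$. The failure probability is $O(n^{-2})$, and there are $O(\log n)$ such blocks.

Otherwise take $t=KL$ with a constant $K\ge1$. Then $en/t\le n\mu^\alpha\le\mu^{\alpha\epsilon/(1+\epsilon)}$. For large $K$ the failure probability is $O(\mu)$, and its sum over these blocks tends to zero. ∎

For a random operator, write $\|Z\|_{w,\Omega}^2=\mathbb E[\mathbf 1_\Omega\|Z\|_w^2]$. Let $\xi=\hat C_{YX}-\bar C\hat C_X$. For $\bar\lambda\le\lambda\le1$ we have
$$
\xi\,C_{X,\lambda}^{-1/2}=\Xi_\lambda+\sum_{\text{tail }\mu}D_\mu M_{\mu,\lambda},\tag{10}
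$$
where
$$
\Xi_\lambda=\frac1n\sum_l(y_l-F_*(x_l))\otimes h_\lambda(x_l),\qquad
M_{\mu,\lambda}=\frac1n\sum_l\mathbf e_\mu(x_l)\otimes h_\lambda(x_l).
$$
The series converges in mean square in Hilbert–Schmidt norm. Independence, (MOM) and (A7) give
$$
\mathbb E\|\Xi_\lambda\|_2^2\lesssim\lambda^{-p}/n,\qquad\mathbb E\|\hat C_X-C_X\|_2^2\le1/n.\tag{11}
$$

**Lemma 3.** *For every tail block, $\bar\lambda\le\lambda\le1$ and $v\le z\le1$,*
$$
\|D_\mu M_{\mu,\lambda}\|_{2/z,\Omega}^2\lesssim\mu^{\beta-p(z-v)}\,Q_\mu^{1-z}\Big(\frac\mu\lambda+\frac1{n\lambda^\alpha}\Big)^z .
$$

*Proof.* Write $D=D_\mu$ and $M=M_{\mu,\lambda}$. On $\Omega$, the Cauchy–Schwarz inequality gives
$$
\|M\|_\infty^2\le\|\hat\Sigma_\mu\|_\infty\,\|C_{X,\lambda}^{-1/2}\hat C_XC_{X,\lambda}^{-1/2}\|_\infty\lesssim Q_\mu .
$$
Together with (6), this settles $z=0$.

For a unit vector $a$, put $f=\langle a,\mathbf e_\mu\rangle$, so that $M^*a=\frac1n\sum_lf(x_l)h_\lambda(x_l)$. Its mean has squared norm $\sum_ia_i^2\mu_i/(\mu_i+\lambda)\le\mu/\lambda$. Its variance is at most $A^2/(n\lambda^\alpha)$ by (EMB). Thus
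$$
\|\mathbb E[MM^*]\|_\infty\le\frac\mu\lambda+\frac{A^2}{n\lambda^\alpha}.
$$
For $w=2/z<\infty$ and $|D|=(D^*D)^{1/2}$, (A4) yields
$$
\|DM\|_w^w=\operatorname{tr}\big[(|D|MM^*|D|)^{w/2}\big]\le\operatorname{tr}\big[|D|^w(MM^*)^{w/2}\big]\le\|M\|_\infty^{w-2}\operatorname{tr}\big[|D|^wMM^*\big].
$$
Taking expectations on $\Omega$, we obtain
$$
\mathbb E[\mathbf 1_\Omega\|DM\|_w^w]\le(cQ_\mu)^{w/2-1}\,\|\mathbb E[MM^*]\|_\infty\,\|D\|_w^w .
$$
Raise this to the power $z$, and use Jensen's inequality and (6). ∎

The next lemma expresses the source condition in terms of $\hat C_X$.

**Lemma 4.** *Let $0<a\le\beta$ and $\bar\lambda\le\lambda\le1$. On $\Omega$ there are $\lambda'\in\{\bar\lambda,\lambda\}$ and operators $U_\lambda,R_\lambda$ such that*
$$
\bar C=U_\lambda\hat C_{X,\lambda'}^{(a-1)/2}+R_\lambda,\qquad\|U_\lambda\|_w\le2\|\bar F\|_{a,w}\ \text{ for all }w,\qquad\|R_\lambda\|_2\lesssim\lambda^{-1/2}\|\hat C_X-C_X\|_2 .
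$$
*If $a\le2$, then $R_\lambda=0$.*

*Proof.* Put $t=(a-1)/2$. If $a\le2$, take $\lambda'=\bar\lambda$ and
$$U_\lambda=(\bar CC_{X,\bar\lambda}^{-t})(C_{X,\bar\lambda}^t\hat C_{X,\bar\lambda}^{-t}).$$
The first factor has Schatten $w$-norm at most $\sqrt2\|\bar F\|_{a,w}$, since only eigenvalues $\mu_i\ge\bar\lambda$ occur. The second has operator norm at most $\sqrt2$ by (9) and (A2).

If $a>2$, take $\lambda'=\lambda$, $U_\lambda=\bar CC_{X,\lambda}^{-t}$ and $R_\lambda=U_\lambda(C_{X,\lambda}^t-\hat C_{X,\lambda}^t)$. Then $\|U_\lambda\|_w\le\|\bar F\|_{a,w}$, and in particular $\|U_\lambda\|_\infty\le B$. Since $t>1/2$, the function $(x+\lambda)^t$ has Lipschitz constant $O(\lambda^{-1/2})$ on $[0,1]$. Apply (A3). ∎

### C.3 Proof of Theorem 2

Take $\bar\lambda=\lambda=\lambda_n$ and write $\beta'=\beta-\delta$. We have
$$
\hat C_{YX}g_\lambda(\hat C_X)-\bar C=\xi\,g_\lambda(\hat C_X)-\bar Cr_\lambda(\hat C_X).
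$$
On $\Omega$, the bounds (8), (9) and $(x+\lambda)g_\lambda(x)\le2E$ give
$$
\lambda^{\gamma/2}\|\hat F_\lambda-\bar F\|_{\gamma,s}\lesssim\|\bar Cr_\lambda(\hat C_X)\hat C_{X,\lambda}^{1/2}\|_s+\|\xi C_{X,\lambda}^{-1/2}\|_s.\tag{12}
$$

**Bounding the bias term.** Let $a=\min\{\beta,2\rho\}$. Then $\|\bar F\|_{a,s}^2\lesssim\lambda^{\beta'-a}$. Indeed, if $\delta=0$, then $a=\beta$ and this follows from (SRC$_q$). If $\delta>0$, then $a>\beta'$, and we sum (6) geometrically over the blocks above $\lambda$.

Apply Lemma 4 and the qualification bound, noting that $R_\lambda\ne0$ only when $\rho>1$. This gives
$$
\|\bar Cr_\lambda(\hat C_X)\hat C_{X,\lambda}^{1/2}\|_s^2\lesssim\lambda^{\beta'}+\|\hat C_X-C_X\|_2^2.\tag{13}
$$

**Bounding the noise term.** In both cases of the theorem, $\lambda^{-p}/n\le\lambda^{\beta'}$. So both quantities in (11) are $O(\lambda^{\beta'})$.

**Bounding the tail term.** Let $T_\mu=\|D_\mu M_{\mu,\lambda}\|_{s,\Omega}$ and $\chi=\alpha(1-z_0)-\beta'$. Direct calculation gives
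$$
b+\chi=(\alpha-p)(1-z_0),\qquad\theta-\delta=\alpha+\frac{p\chi}{\alpha-p}.\tag{14}
$$
Lemma 3 bounds $T_\mu$ with either $z=z_0$ or $z=1$, and its last factor is always $O(1)$.

If $\chi<0$, use $z=z_0$ and $Q_\mu\lesssim(\lambda/\mu)^\alpha$. Then $T_\mu^2\lesssim\lambda^{\beta'}(\mu/\lambda)^{-\chi}$, so $(\sum_\mu T_\mu)^2\lesssim\lambda^{\beta'}$.

Now let $\chi\ge0$. For the $O(\log n)$ blocks with $\mu^{-\alpha}\le n^{1+\epsilon}$, the choice $z=z_0$ gives
$$
T_\mu^2\lesssim\mu^{\beta'}+\mu^{-\chi}\Big(\frac{\log n}n\Big)^{1-z_0}\le\mu^{\beta'}+n^{-(\beta'-\epsilon\chi)/\alpha}\log n .
$$
For the other blocks we have $\mu/\lambda\le(\mu/\lambda)^\alpha\le1/(n\lambda^\alpha)$. The two choices of $z$ then give
$$
T_\mu^2\lesssim\frac1n\min\big\{\lambda^{-\alpha z_0}\mu^{-\chi},\ \lambda^{-\alpha}\mu^b\big\}.
$$
By (14), the two entries agree at $\mu=\lambda^{\alpha/(\alpha-p)}$. By (2), their common value is $\lambda^{\beta-\theta}$. The minimum decays geometrically below this point, and also above it if $\chi>0$. Only $O(\log n)$ blocks lie above it. Hence
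$$
\Big(\sum_\mu T_\mu\Big)^2\lesssim\lambda^{\beta'}+n^{-(\beta'-\epsilon\chi)/\alpha}\log^3n+\frac{\lambda^{\beta-\theta}}n\big(1+\mathbf 1\{\chi=0\}\log^2n\big).\tag{15}
$$

**Putting it together.** If $\chi>0$, then (14) places us in case 1, where $n\lambda^{\theta-\delta}\ge1$. If $\chi=0$, then $\theta-\delta=\alpha$ and $n\lambda^\alpha\ge\log^2n$. Either way, the last term of (15) is $O(\lambda^{\beta'})$.

In case 1, choose $\epsilon$ so small that $(\beta'-\epsilon\chi)/\alpha>\beta'/(\kappa-\delta)$. The middle term of (15) is then $O(\lambda^{\beta'})$ as well. In case 2 we have $\chi\le0$ and $\beta'<\alpha$, so all terms are $O(n^{-\beta'/\alpha}\log^3n)$.

Combining these bounds with (7) and (10)–(13) shows that $\mathbb E[\mathbf 1_\Omega\|\hat F_\lambda-F_*\|_{\gamma,s}^2]$ has the claimed order. Markov's inequality and $\mathbb P(\Omega)\to1$ finish the proof. ∎

## D Lower Bounds for Spectral Algorithms

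**Proof of Theorem 3.** For $\delta=0$, both parts follow from Appendix B.3. So let $\delta>0$. For a linear smoother, put
$$
W_{il}=\langle w_l,e_i\rangle_{L_2(\pi)},\qquad H_{ii'}=\sum_lW_{il}\,e_{i'}(x_l).
$$
Let $W^{(m)}$ and $H^{(m)}$ be the restrictions to $m<i,i'\le2m$.

Consider the noiseless target $B\mu_{2m}^{\beta/2}m^{-1/q}\sum_{m<i\le2m}e_id_i$, which satisfies (SRC$_q$). If $\operatorname{tr}H^{(m)}\le m/2$, then $\|I-H^{(m)}\|_1\ge m/2$. By (A1), the error for this target then satisfies
$$
\|\hat F-F_*\|_{\gamma,s}^2\gtrsim\mu_m^{\beta-\gamma}m^{-v}\|I-H^{(m)}\|_s^2\gtrsim m^{-(\beta-\gamma-\delta)/p}.\tag{16}
$$

*Part 2.* Take $m=\lceil n^{p/(\beta+p-\delta)}\rceil$. If $\operatorname{tr}H^{(m)}\le m/2$ with probability at least $1/2$, use (16). Otherwise, with probability at least $1/4$,
$$\operatorname{tr}H^{(m)}>m/2\qquad\text{and}\qquad\sum_l\sum_{m<i\le2m}e_i(x_l)^2\le4nm.$$
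The Cauchy–Schwarz inequality then gives $\|W^{(m)}\|_2^2\ge m/(16n)$.

Take $F_*=0$ and $y_l=\bar\sigma\varepsilon_ld_0$, with independent random signs $\varepsilon_l$. Conditionally on the inputs, $\|W^{(m)}\varepsilon\|^2$ has mean $\|W^{(m)}\|_2^2$ and second moment at most $3\|W^{(m)}\|_2^4$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. So with probability at least $1/48$,
$$
\|\hat F-F_*\|_{\gamma,s}^2\ge\bar\sigma^2\mu_m^{-\gamma}\|W^{(m)}\varepsilon\|^2\gtrsim\frac{m^{1+\gamma/p}}n\asymp n^{-(\beta-\gamma-\delta)/(\beta+p-\delta)}.
$$

*Part 1.* If the denominator of $\zeta_{\rm sp}$ is $\alpha$, use Appendix B.3. If it is $\beta+p-\delta$, use part 2. It remains to treat the denominator $\theta-\delta>\alpha$. Put $\lambda_*=n^{-1/(\theta-\delta)}$. For a spectral algorithm,
$$
H_{ii}=\langle\psi_i,\hat C_Xg_\lambda(\hat C_X)\psi_i\rangle\ge0 .
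$$

Suppose first that $\lambda\ge\lambda_*$. Then $\mathbb E[H_{ii}]\le E\mu_i/\lambda_*$. Choose $m\asymp\lambda_*^{-p}$ with $E\mu_m\le\lambda_*/4$. Markov's inequality gives $\operatorname{tr}H^{(m)}\le m/2$ with probability at least $1/2$. Then (16) gives a squared error of order at least $\lambda_*^{\beta-\gamma-\delta}=n^{-\zeta_{\rm sp}}$.

Suppose next that $\lambda<\lambda_*$. With $\rho'=\min\{\rho,1\}$, we have $|r_\lambda(x)|\le2\omega\,(\lambda_*/(x+\lambda_*))^{\rho'}$. Let $i$ be the index of the cluster eigenfunction $\bar e_j$. On the event (9) with $\bar\lambda=\lambda_*$, Jensen's inequality gives
$$
|1-H_{ii}|\le2\omega\big(\lambda_*\langle\psi_i,\hat C_{X,\lambda_*}^{-1}\psi_i\rangle\big)^{\rho'}\le2\omega\,(2\lambda_*/\ell_j)^{\rho'}.
$$
Choose $j$ with $\ell_j\asymp\lambda_*$ so that the right side is at most $1/2$. Then $H_{ii}\ge1/2$, and in particular $S_j\ne\emptyset$.

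Use the noiseless target $F^{\rm own}$ and the unit vector $y=|S_j|^{-1/2}\sum_{x\in S_j}d_x$. The coefficient of $\langle\hat F_\lambda-F_*,y\rangle$ on $\bar e_j$ equals
$$
t_1\Big(\frac{m_j}{|S_j|}\Big)^{1/2}\Big(H_{ii}-\frac{|S_j|}{N_j}\Big).
$$
Both (5) and (9) hold with probability at least $1/2-o(1)$. In that case (4) yields
$$
\|\hat F_\lambda-F_*\|_{\gamma,s}^2\gtrsim\ell_j^{-\gamma}t_1^2/n\asymp\lambda_*^{\beta-\theta-\gamma}/n=n^{-\zeta_{\rm sp}}.\qquad∎
$$

**Proof of Corollary 1.** If $\delta=0$, both exponents equal $(\beta-\gamma)/\kappa$. Let $\delta>0$, which means $s<q$. Since $\kappa>\beta-\gamma$,
$$
\zeta_{\rm sp}\le\frac{\beta-\gamma-\delta}{\kappa-\delta}<\frac{\beta-\gamma}\kappa .
$$
Also $\max\{\kappa-\delta,\alpha\}\ge\bar\kappa$. Hence $\zeta_{\rm sp}\le\zeta_*$, with equality exactly when $\max\{\kappa-\delta,\alpha\}=\bar\kappa$.

For $s=2$ we have $\delta=p(1-v)$, and equality follows from (2). For $s>2$ we have $\kappa-\delta>\beta+pv$, so equality holds exactly when $\kappa-\delta\le\alpha$. ∎

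## E Learning rates for the capped estimator

We prove Theorem 4 using Appendix C with $\bar\lambda=(\log^2n/n)^{1/\bar\kappa}$ and $\epsilon=1$. Write $x\lessapprox x'$ if $x\lesssim\tau x'\log^cn$ for a constant $c$.

We use $O(\log n)$ second moment bounds below, a fixed number for each $\lambda\in\Lambda$. By Markov's inequality and a union bound, there is an event of probability at least $1-1/\tau$ on which $\Omega$ holds and each of these bounds holds pointwise with $\lessapprox$. We work on that event.

**Decomposition into levels.** By (9), the operator $\hat C_X^{-1/2}\hat P_\lambda C_{X,\lambda}^{1/2}$ has norm at most $2$. Also by (9), $\langle f,C_Xf\rangle\ge\lambda\|f\|^2/3$ on the range of $\hat P_\lambda$. Hence $\operatorname{rank}\hat P_\lambda\lesssim\lambda^{-p}$.

Apply Lemma 4 with $a=\beta$, and put
$$
Z^*_\lambda=U_\lambda\hat C_{X,\lambda'}^{(\beta-1)/2}\hat C_X^{1/2}\hat P_\lambda,\qquad\Delta_\lambda=\tilde Z_\lambda-Z^*_\lambda .
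$$
Then $\|Z^*_\lambda\|_q\le2B(3\lambda)^{\beta/2}$, so the singular values of $Z^*_\lambda$ lie below the caps. Moreover,
$$
Z_\lambda-Z^*_\lambda=R_\lambda\hat C_X^{1/2}\hat P_\lambda+\xi\,\hat C_X^{-1/2}\hat P_\lambda.\tag{17}
$$
The operator representing $\tilde F-\bar F$ is
$$
\sum_{\lambda\in\Lambda}\big(\Delta_\lambda-R_\lambda\hat C_X^{1/2}\hat P_\lambda\big)\hat C_X^{-1/2}\hat P_\lambda-\bar C\,\mathbf 1\{\hat C_X<\bar\lambda\}.
$$
The last term is the bias of principal component regression, which (13) controls. By Lemma 4 and (11), $\|R_\lambda\hat C_X^{1/2}\hat P_\lambda\|_2^2\lessapprox1/n\le\bar\lambda^{\beta-\delta}$. With (7) and (8), we obtain
$$
\|\tilde F-F_*\|_{\gamma,s}^2\lessapprox n^{-(\beta-\gamma-\delta)/\bar\kappa}+\tau^{-1}\max_{\lambda\in\Lambda}\lambda^{-\gamma}\|\Delta_\lambda\|_s^2.\tag{18}
$$

**The perturbation at one level.** We split (17) as $V_\lambda+V'_\lambda$, where $\|V_\lambda\|_2^2\lessapprox\lambda^{-p}/n$. By (10) and (11), the terms involving $R_\lambda$ and $\Xi_\lambda$ can go into $V_\lambda$. For the tail blocks there are three cases.

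*(i) $\beta+pv\ge\alpha$.* Here $b+p=\bar\kappa\ge\alpha$. Lemma 3 with $z=1$ bounds the mean square Hilbert–Schmidt norm of the whole tail on $\Omega$ by a constant times
$$
\bar\lambda^b\Big(\frac{\bar\lambda}\lambda+\frac1{n\lambda^\alpha}\Big)\le\bar\lambda^{b+p}\lambda^{-p}+\frac{\lambda^{b-\alpha}}n\lesssim\frac{\lambda^{-p}\log^2n}n .
$$
So we take $V'_\lambda=0$.

In the other two cases $\bar\lambda^\alpha=\log^2n/n$. Lemma 3 with $z=1$ lets us put the blocks with $\mu^b\le1/n$ into $V_\lambda$. The remaining $O(\log n)$ blocks form $V'_\lambda$. For each of them, Lemma 3 gives
$$
\|D_\mu M_{\mu,\lambda}\|_{2/z,\Omega}^2\lesssim\mu^{\beta-p(z-v)-\alpha(1-z)}\,\bar\lambda^\alpha\lambda^{-\alpha z}.
$$

*(ii) $\beta+pv<\alpha$ and $\beta\ge\alpha(1-v)$.* Taking $z=v$ gives $\|V'_\lambda\|_q^2\lessapprox n^{-\beta/\alpha}$.

*(iii) $\beta<\alpha(1-v)$.* Take $z=1-b/(\alpha-p)\in(v,1)$. The exponent of $\mu$ vanishes, so $\|V'_\lambda\|_{2/z}^2\lessapprox\lambda^{-\alpha z}/n$.

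**The effect of capping.** Both $\tilde Z_\lambda$ and $Z^*_\lambda$ obey the caps. By (A5), $\sigma_r(\Delta_\lambda)^2\lesssim\lambda^\beta r^{-v}$.

Capping lowers the $j$-th singular value by at most $|\sigma_j(Z_\lambda)-\sigma_j(Z^*_\lambda)|$. So (A5) also gives $\|Z_\lambda-\tilde Z_\lambda\|_{(r)}\le\|Z_\lambda-Z^*_\lambda\|_{(r)}$. For any $w\ge2$ it follows that
$$
\sigma_r(\Delta_\lambda)\le\frac2r\|V_\lambda+V'_\lambda\|_{(r)}\le2r^{-1/2}\|V_\lambda\|_2+2r^{-1/w}\|V'_\lambda\|_w .
$$
Combining the two estimates,
$$
\sigma_r(\Delta_\lambda)^2\lessapprox\min\Big\{\lambda^\beta r^{-v},\ \frac{\lambda^{-p}}{nr}+\Theta\Big\},\qquad
\Theta=\begin{cases}0&\text{in case (i)},\\ n^{-\beta/\alpha}r^{-v}&\text{in case (ii)},\\ n^{-1}(r\lambda^\alpha)^{-z}&\text{in case (iii)}.\end{cases}\tag{19}
$$

**Putting it together.** The rank of $\Delta_\lambda$ is $O(\lambda^{-p})$. Summing a harmonic series gives
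$$
\|\Delta_\lambda\|_s^2\lesssim\log n\cdot\max_{r\lesssim\lambda^{-p}}r^u\sigma_r(\Delta_\lambda)^2 .
$$
Each such $r$ satisfies $r\asymp\lambda^{-t}$ for some $t\in[0,p]$. We multiply (19) by $\lambda^{-\gamma}r^u$ and treat its two summands separately.

The first summand contributes
$$
\min\big\{\lambda^{\beta-\gamma-t(u-v)},\ n^{-1}\lambda^{-\gamma-p+t(1-u)}\big\}.
$$
The first entry increases with $\lambda$ and the second does not. The minimum is therefore at most their value at the crossing point, which is $n^{-\varphi_1(t)}$ with
$$
\varphi_1(t)=\frac{\beta-\gamma-t(u-v)}{\beta+p-t(1-v)}.
$$
A ratio of positive affine functions is monotone, so
$$
\varphi_1(t)\ge\min\Big\{\frac{\beta-\gamma}{\beta+p},\ \frac{\beta-\gamma-\delta}{\beta+pv}\Big\}\ge\zeta_* .
$$

In case (ii), the second summand contributes at most $\lambda^{-\gamma-\delta}n^{-\beta/\alpha}\le n^{-(\beta-\gamma-\delta)/\alpha}\le n^{-\zeta_*}$.

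In case (iii), the same crossing argument bounds its contribution by $n^{-\varphi_2(t)}$, where
$$
\varphi_2(t)=\frac{\beta-\gamma-t(u-v)}{\beta+tv+z(\alpha-t)}.
$$
The denominator equals $\theta$ at $t=0$, by (2), and equals $\alpha$ at $t=p$. Hence
$$
\varphi_2(t)\ge\min\Big\{\frac{\beta-\gamma}\theta,\ \frac{\beta-\gamma-\delta}\alpha\Big\}\ge\zeta_* .
$$

In every case $\lambda^{-\gamma}\|\Delta_\lambda\|_s^2\lessapprox n^{-\zeta_*}$ for all $\lambda\in\Lambda$. Substituting this into (18) proves Theorem 4. ∎
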